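# A Rank Criterion for the Scalability of Constrained Distributed Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when continuous-time optimal control problems with hard constraints can be solved in a number of neighbor-to-neighbor communication rounds that is independent of the network size. The agents share one model. It is either linear, with smooth convex costs and convex constraints, or nonlinear with a well-defined relative degree, in which case we consider small tracking problems at an equilibrium. The answer depends on one static matrix, built from the interconnection and the high-frequency gains of the model. If this matrix has uniformly full row rank, then $O(\log(1/\varepsilon))$ rounds give relative accuracy $\varepsilon$ on every fixed horizon. Otherwise, arbitrarily small changes of the coupling, including weak links between copies of a network, prevent every algorithm from guaranteeing a relative error below $1/3$ in a bounded number of rounds, whatever the horizon. For the class of all networks with coupling strength at most $c$, the exact condition is $c\sigma<1$ with an explicit gain $\sigma$. Under a state-wise version of this inequality, global derivative bounds and bounded transformed inputs, a proximal variant of sensitivity-based distributed programming drives the stationarity residual of non-convex problems to zero on every horizon, at a size-independent rate.

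## I. Introduction

Distributed model predictive control is meant to let a network grow without making the task of any one controller harder. A sampling period leaves time for only a few message exchanges, so the number of rounds needed for a given accuracy should not depend on the number of agents. Hard constraints put this in doubt, because an active constraint can pass one agent's decision on to the next without attenuation.

Pierer von Esch, Völz and Graichen [1] develop sensitivity-based distributed programming (SBDP) for non-convex problems and prove local convergence under a diagonal dominance condition. They propose a short horizon to enforce this condition and observe numerically that the admissible horizon is independent of the network size. Transformed updates remove the dominance condition locally [2]. Asynchronous SBDP with input constraints is treated in [3], and decentralized sequential quadratic programming in [4]. These works do not decide which state-constrained networks admit a size-independent rate.

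Size-independent bounds are known through the exponential decay of sensitivity. It holds for nonlinear programs under uniform second-order and linear independence conditions [5], for linear-quadratic regulators [6], and for certain decoupled nonlinear systems [7]. These conditions are only sufficient. Moreover, uniform linear independence in $L^2$ fails on an active state constraint arc, since the input-to-state map is compact. Lower bounds for constrained decentralized optimization, such as [8], are stated through condition numbers and do not identify the dynamics for which those stay bounded.

This work gives a necessary and sufficient condition, which involves neither the horizon nor the active constraints. Its contributions are as follows.

- A uniform rank condition implies linear convergence at a size-independent rate (Theorem 1). This holds globally for linear agents with smooth convex costs, and for small tracking problems of regular nonlinear agents.
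- If the condition fails, no algorithm is scalable on slightly perturbed, weakly linked copies of the networks. For spatially invariant rings whose symbol has full row rank at some frequency, no perturbation is needed (Theorem 2).
- For networks of coupling strength at most $c$, the worst-case number of rounds jumps from $O(\log(1/\varepsilon))$ to the order of the network size at $c=1/\sigma$ (Corollary 2).
- Below a state-wise version of this threshold, and under global bounds on the data, proximal SBDP reaches approximate stationarity of non-convex problems on every horizon (Theorem 3).

Several ingredients are classical. Rank conditions on differentiated constraints are standard in centralized optimal control [9]. The feedback in Section III-C is disturbance decoupling [10], and related structure is used for flat networks in [11]. Conditions on direct feedthrough govern dynamic iteration for differential-algebraic equations [12], and $c\sigma<1$ resembles string stability [13] at infinite frequency. Algorithm 1 and its contraction estimate adapt [14]. Algorithm 2 updates states, adjoints and decisions together, as one-shot methods do [15]. The lower bounds use the communication model of [16].

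Section II states the problem and Section III the algorithms. Section IV contains the results, Section V examples, and Section VI the conclusion.

*Notation.* The Euclidean and spectral norms are $|\cdot|$. The $L^2(0,T)$ norm of a stacked signal and its induced norm are $\|\cdot\|$, and $\|v\|_\gamma:=\|e^{-\gamma t}v\|$. Derivatives of maps are written $\partial$, adjoints $^*$ and pseudoinverses $^\dagger$. Matrices of one agent act blockwise on stacked vectors. A proper transfer matrix acts on $L^2(0,T)$ with zero initial conditions. It is the sum of its value at infinity and a convolution with a bounded kernel, which is compact. The constant $C$ may change from line to line.

## II. Problem Statement

Agents $i\in\{1,\dots,M\}$ cooperatively solve

$$
\begin{aligned}
\min_{u\in L^2}\quad&\sum_i J_i,\qquad J_i=V_i(x_i(T))+\int_0^T l_i(x_i,w_i)+\tfrac12|u_i-\bar u_i|^2\,dt\\
\text{s.t.}\quad&\dot x_i=f(x_i,w_i)+B(x_i)u_i,\qquad x_i(0)=x_{i,0},\\
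&w_i=\textstyle\sum_jA_{ij}y_j,\qquad y_i=h^y(x_i),\\
&z_i=h^z(x_i,w_i)+Du_i,\qquad z_i(\cdot)\in Z_i .
\end{aligned}\tag{1}
$$

The *model* $(f,B,h^y,h^z,D)$ is smooth, and $f,h^y,h^z$ vanish at the origin. The signals $\bar u_i\in L^2$ are local targets, and the $Z_i$ are convex sets of trajectories. Agents $i\ne j$ are neighbors if $A_{ij}\neq0$ or $A_{ji}\ne0$. A *family* $\mathcal A$ is a nonempty set of interconnection matrices, of any sizes, with $\sup_{A\in\mathcal A}|A|<\infty$.

In one round, each agent may exchange arbitrary messages with its neighbors. Local computation is unlimited. For the lower bounds, agents may even know all problem data except the other agents' targets.

A *test problem* is an instance of (1) with $x_0=0$, $l_i=V_i=0$, $0<\|\bar u\|\le r$, and constraints $|z_i(t)|_\infty\le b_i$ with $b_i\in(0,\infty]$. The input $u=0$ is strictly feasible for it. For given $T$ and $r$, define

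$$
e_q(\mathcal A):=\inf\ \sup\ \frac{\operatorname{dist}(\hat u,\text{set of minimizers})}{\|\bar u\|}. \tag{2}
$$

The infimum runs over all $q$-round algorithms, with output $\hat u$. The supremum runs over all test problems with $A\in\mathcal A$ that have a minimizer. The family is *scalable* if $e_q(\mathcal A)\to0$.

Isolated small networks are trivially scalable, so we also use a robust notion. For $\kappa>0$, let $\mathcal A^\kappa$ contain all interconnections within spectral distance $\kappa$ of a block-diagonal matrix with blocks from $\mathcal A$.

## III. Distributed Solution

### A. The instantaneous constraint matrix

First consider a linear model with transfer matrices $P_{yu}\ne0$, $P_{yw}$ and $[P_{zu}\ P_{zw}]\ne0$. Let $\delta\geq1$ be the integer for which $Y(s):=s^\delta P_{yu}(s)$ has a finite limit $Y_0\neq0$ at infinity. Put

$$\omega_i:=w_i^{(\delta)},\qquad \eta_i:=y_i^{(\delta)} .$$

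The values $w_i(0),\dots,w_i^{(\delta-1)}(0)$ do not depend on the inputs and are computed in $\delta$ preliminary rounds. Once they are fixed, the coupling in (1) is equivalent to $\omega=A\eta$.

By the Smith–McMillan form at infinity [17], there is a factorization into proper matrices

$$
[\,P_{zu}\quad s^{-\delta}P_{zw}\,]=\Lambda(s)\,[\,W(s)\quad X(s)\,], \tag{3}
$$

where $\Lambda$ has full column rank and $[W_0\ X_0]:=[W(\infty)\ X(\infty)]$ has full row rank. The operator $\Lambda$ is injective, because a rational left inverse becomes proper after finitely many integrations. With the free responses $z_i^\circ,\eta_i^\circ$, we have

$$
z_i=z_i^\circ+\Lambda\nu_i,\qquad \nu_i:=Wu_i+X\omega_i,\qquad \eta_i=\eta_i^\circ+Yu_i+P_{yw}\omega_i. \tag{4}
$$

Let $r_k$ be the relative degree of row $k$ in (3), with $r_k=0$ for a zero row. We require $Z_i$ to be closed in the Sobolev space $\prod_kH^{r_k}$. This admits pointwise bounds on the $k$-th output and its first $r_k$ derivatives, as well as terminal constraints on derivatives of order below $r_k$. The constraint then reads $\nu_i\in K_i$ with a closed convex set $K_i\subset L^2$.

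For a nonlinear model, $\delta,W_0,X_0,Y_0$ are those of its linearization at the origin, which is subject to the same nonvanishing conditions. Put $\xi:=(x,w,\dots,w^{(\delta-1)})$. The model is *regular* if the following holds near $\xi=0$. The derivatives of $y$ of order below $\delta$, and those of $[z]_k$ of order below $r_k$, are functions of $\xi$. Furthermore,

$$
\nu:=\big([z]_k^{(r_k)}\big)_k=a^z(\xi)+\mathsf W(\xi)u+\mathsf X(\xi)\omega,\qquad \eta=a^y(\xi)+\mathsf Y(\xi)u, \tag{5}
$$

where $[\mathsf W(0)\ \mathsf X(0)]$ has full row rank. In this case $W_0,X_0,Y_0$ may be taken as the values of $\mathsf W,\mathsf X,\mathsf Y$ at zero.

The *instantaneous constraint matrix* of a network is

$$\Gamma(A):=W_0+X_0AY_0 .$$

It is the direct feedthrough from all inputs to all $\nu_i$. The central condition of this paper is

$$
\inf_{A\in\mathcal A}\ \min_{|\lambda|=1}|\Gamma(A)^\top\lambda|>0. \tag{R}
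$$

Another factorization (3) changes $[W_0\ X_0]$ by an invertible left factor, which does not affect (R).

### B. A primal-dual scheme for general interconnections

Agent $i$ treats $p_i=(u_i,\omega_i)$ as its decision variable. Problem (1) then asks to minimize $F(p)$ subject to $\mathcal G(p)\in K$, where

$$
F(p):=\sum_iJ_i+\tfrac12\|\omega-A\eta\|^2,\qquad \mathcal G(p):=(\nu,\ \omega-A\eta),\qquad K:=\prod_iK_i\times\{0\}.
$$

Write $\mathcal G(p)=Gp+N(p)$ with $G=\partial\mathcal G(0)$. For linear agents, $N$ is constant.

**Algorithm 1.** Start from $p=0$, $\lambda=0$. With step sizes $\alpha,\tau>0$, repeat:

1. $\tilde p=p-\alpha\nabla F(p)-\tau\,\partial N(p)^*\lambda$.
2. $\lambda^+=(I-\operatorname{proj}_K)\big(\lambda+G(\tilde p-\tau G^*\lambda)+N(p)\big)$.
3. $p^+=\tilde p-\tau G^*\lambda^+$.

The projection is local. Only products with $A$ and $A^\top$ need communication, and one iteration takes four rounds.

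### C. Proximal SBDP

Suppose an agent can cancel the effect of its neighbors on $z_i$ by feedback. The smallest instantaneous gain from $w_i$ to $y_i$ with which it can do so is

$$
\sigma:=\inf\{|Y_0\Psi_0|:\ W_0\Psi_0=X_0\}. \tag{6}
$$

Here $\sigma=\infty$ exactly when $W_0$ lacks full row rank.

For a linear model with $\sigma<\infty$, take a minimizer $\Psi_0$ and a proper right inverse $W^R$ of $W$. Put $\Psi:=\Psi_0+W^R(X-W\Psi_0)$ and $u_i=v_i-\Psi\omega_i$. Then $\nu_i=Wv_i$ does not depend on $\omega_i$, and the feedthrough from $\omega_i$ to $\eta_i$ has norm $\sigma$. The states of $\Psi$ are appended to $\xi_i$.

For a model (5), suppose $\mathsf W$ can be completed to an invertible matrix, and choose $\Psi(\xi)$ with $\mathsf W\Psi=\mathsf X$. A static feedback then makes $\nu_i$ the first components of a new input $v_i$, with feedthrough $-\mathsf Y\Psi$ from $\omega_i$ to $\eta_i$.

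In both cases, the constraint becomes $v_i\in\mathbb V_i$ for a fixed closed convex set. Define

$$\mathcal L_i(v_i,\omega_i,\pi_i):=J_i(v_i,\omega_i)+\langle\pi_i,\eta_i(v_i,\omega_i)\rangle .$$

**Algorithm 2.** Choose $v_i^0\in\mathbb V_i$, $\omega_i^0$, $\pi_i^0$ and $\rho\ge0$. For $q=1,2,\dots$, each agent does the following:

1. Compute $v_i^q$ by minimizing $\mathcal L_i(v_i,\omega_i^{q-1},\pi_i^{q-1})+\frac\rho2\|v_i-v_i^{q-1}\|^2$ over $\mathbb V_i$.
2. Evaluate $\eta_i^q$ and the sensitivity $g_i^q:=\nabla_{\omega_i}\mathcal L_i$ at $(v_i^q,\omega_i^{q-1},\pi_i^{q-1})$.
3. Exchange both with the neighbors. Set $\omega_i^q=\sum_jA_{ij}\eta_j^q$ and $\pi_i^q=\sum_jA_{ji}^\top g_j^q$.

An iteration takes one round. For $\rho=0$, this is SBDP with trajectories represented by their $\delta$-th derivatives and sensitivities evaluated at the frozen neighbor trajectories. The proximal term acts on $v_i$, so it does not hinder an agent from compensating its neighbors.

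## IV. Algorithmic Analysis

### A. Sufficiency of the rank condition

The nonlinear results use the following estimate.

**Lemma 1.** *Consider a system with input $p$ and output $o$,*

$$
(\dot\xi,o)=a^0(\xi)+a^1(\xi)p,\qquad\xi(0)=\xi_0. \tag{7}
$$

*Let $a^1$, $a^0(\xi_0)$ and the first two derivatives of $a^0,a^1$ be bounded by $L$. On the ball $\|p\|\le R$, the maps $p\mapsto\xi\in C[0,T]$ and $p\mapsto o\in L^2$ have bounded, Lipschitz continuous derivatives. If $a^1_o$ denotes the output rows of $a^1$, then for $\gamma>0$*

$$\|\partial o(p)p'-a^1_o(\xi)p'\|_\gamma\le C\gamma^{-1/2}\|p'\|_\gamma .$$

*All constants depend only on $L,R,T$.*

*Proof.* The directional derivative solves $(\dot\xi',o')=E\xi'+a^1(\xi)p'$, where $|E(t)|\le L(1+|p(t)|)$ is bounded in $L^2$. The inequalities of Gronwall and Cauchy–Schwarz give

$$|\xi'(t)|\le C\int_0^t|p'|\le Ce^{\gamma t}\gamma^{-1/2}\|p'\|_\gamma .$$

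This proves the bounds. A change $\Delta p$ moves $\xi$ and $a^1(\xi)$ uniformly, and $E$ in $L^2$, by at most $C\|\Delta p\|$. A second application of Gronwall's inequality gives Lipschitz continuity. ∎

**Theorem 1.** *Let (R) hold and let $T>0$. There are step sizes and constants $C$, $\chi<1$ and $r>0$ for which Algorithm 1 has the following properties for all $A\in\mathcal A$.*

*i) Suppose the model is linear and (1) is feasible. Suppose $l_i,V_i$ are convex, with $L$-Lipschitz gradients that vanish at zero. Then the minimizer $u^\star$ satisfies*

$$\|u^q-u^\star\|\le C\chi^q\big(\|u^\star\|+\|\bar u\|+|x_0|\big).$$

*ii) Suppose the model is regular. Then each test problem with $\|\bar u\|\le r$ has a unique global minimizer $u^\star$, and $\|u^q-u^\star\|\le C\chi^q\|\bar u\|$.*

*The constants and step sizes depend only on the model, $T$, $L$, $\sup|A|$ and the infimum in (R).*

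*Proof.* See Appendix A.

No assumption is made on the active set or on strict complementarity. Since the iterates depend only on nearby data, the theorem also shows that the influence of distant data on the solution decays exponentially.

### B. Necessity of the rank condition

Fix a network and a set of agents, called *pinned*. Let $\Pi$ be the orthogonal projector onto those inputs for which the linearized network has $z_i\equiv0$ at all pinned agents. By (4), this is the same as $\nu_i\equiv0$. Let $1_I$ denote restriction to a set $I$ of agents.

**Lemma 2.** *If $I$ and $I'$ have graph distance greater than $q$, then $e_q(\{A\})\ge\|1_I\Pi1_{I'}\|$ for every $r>0$.*

*Proof.* Let $\bar u$ be supported on $I'$ with $\|\bar u\|=1$. Consider the targets $\varepsilon\bar u$, with $b_i=\varepsilon^{3/2}$ for pinned agents and $b_i=\infty$ otherwise. Since zero is feasible, only inputs of norm at most $2\varepsilon$ matter. For small $\varepsilon$, the feasible ones form a weakly compact set, because the system is control-affine. Hence minimizers $\varepsilon u^\varepsilon$ exist.

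For $\|u\|\le2$, we have $z(\varepsilon u)=\varepsilon z_{\rm lin}(u)+O(\varepsilon^2)$ uniformly in time. Thus $\varepsilon\Pi\bar u$ is feasible for small $\varepsilon$, which gives

$$\|u^\varepsilon-\bar u\|\le\|\Pi\bar u-\bar u\|.$$

The same expansion shows that every weak limit of $u^\varepsilon$ as $\varepsilon\to0$ lies in the range of $\Pi$. Together, these facts imply $u^\varepsilon\to\Pi\bar u$ strongly.

For the targets $-\varepsilon\bar u$, the limit is $-\Pi\bar u$. The agents in $I$ return the same output in both problems. In one of them, the relative error is therefore at least $\|1_I\Pi\bar u\|-o(1)$. ∎

**Remark 1.** For linear agents, the narrow boxes can be replaced by the fixed constraints $z_i\le0$, held active by a cost $-\int\sum_k[z_i]_k\,dt$. Then $u^\varepsilon$ minimizes $\frac12\|u-\bar u\|^2+\varepsilon^{-1}\sum_{i\text{ pinned}}\|z_i\|_{L^1}$ under these constraints, and the same argument applies.

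The next lemma shows that a rank defect turns an arbitrarily weak link into a rigid one.

**Lemma 3.** *Suppose $\Gamma(A')$ lacks full row rank, and let $\kappa>0$ and $q\geq0$. Then $6q+5$ copies of $A'$ can be joined in a chain so that $e_q\ge1/3$. At the level of copies, the norms of the links have row and column sums at most $\kappa$.*

*Proof.* Take $\lambda\ne0$ with $\lambda^\top\Gamma(A')=0$. Then $g:=X_0^\top\lambda\ne0$, since otherwise $\lambda^\top[W_0\ X_0]=0$. Choose a unit vector $\hat y$ with $a:=Y_0^\top\hat y\neq0$.

Number the copies $0,\dots,6q+4$, and write $u_{[j]},y_{[j]}$ for the signals of copy $j$. The $3(q+1)$ even copies are unconstrained and receive no link. Each odd copy $j$ is pinned and receives the additional coupling input

$$\frac{\kappa}{2|g|}\,g\,\hat y^\top\big(y_{[j+1]}-y_{[j-1]}\big).$$

By (4) and $\lambda^\top\Gamma(A')=0$,

$$\lambda^\top\nu_{[j]}=\tfrac\kappa2|g|\,a^\top\big(u_{[j+1]}-u_{[j-1]}\big)+\mathcal K_ju$$

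with a compact operator $\mathcal K_j$. The left side vanishes on the range of $\Pi$. Hence $u\mapsto a^\top\big((\Pi u)_{[j+1]}-(\Pi u)_{[j-1]}\big)$ is compact, and so is its adjoint.

Let $\varphi_n$ be scalar signals of unit norm that tend weakly to zero. Consider inputs equal to $t_ja\varphi_n$ on the even copies and zero on the odd ones. If $\sum t_j=0$, their images under $\Pi$ tend to zero, by compactness of the adjoints. If all $t_j$ are equal, the links carry no signal, and $\Pi$ fixes the input. So $\Pi$ asymptotically replaces the $t_j$ by their mean.

Let $I$ and $I'$ be the first and last thirds of the even copies, and let $t$ be the indicator of $I'$. Its mean is $1/3$, so $\|1_I\Pi1_{I'}\|\ge1/3$. Lemma 2 finishes the proof. ∎

A *ring* of range $d\geq1$ has $A_{ij}=A_{i-j}$, with indices modulo $M>2d$ and fixed matrices $A_n$ that vanish for $|n|>d$. Its *symbol* is

$$\hat\Gamma(\theta):=W_0+X_0\Big(\sum_nA_ne^{-\mathrm in\theta}\Big)Y_0 .$$

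If the symbol has full row rank for every $\theta$, the rings of all sizes satisfy (R).

**Theorem 2.** *For every model as in Section III-A, and all $T,r>0$, the following holds.*

*i) If (R) fails, then $e_q(\mathcal A^\kappa)\ge1/3$ for all $q$ and all $\kappa>0$.*

*ii) Suppose a symbol has full row rank at some but not all $\theta$. Then there is $\bar e>0$ such that every sufficiently large ring satisfies $e_q\ge\bar e$ for all $q<M/(5d)$.*

*Proof.* See Appendix B.

**Corollary 1.** *For a linear or regular model and any $T>0$, the following are equivalent:*

- *a) Condition (R) holds.*
- *b) For some $\kappa,r>0$, the errors $e_q(\mathcal A^\kappa)$ decay geometrically.*
- *c) For some $\kappa,r>0$ and some $q$, we have $e_q(\mathcal A^\kappa)<1/3$.*

*Proof.* Condition (R) passes to block-diagonal matrices and survives small perturbations. So a) implies b) by Theorem 1, using $\|u^\star\|\le2\|\bar u\|$ for test problems. Clearly b) implies c), and c) implies a) by Theorem 2. ∎

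Robust scalability therefore holds on all horizons or on none. There is also no intermediate case in which $e_q(\mathcal A^\kappa)$ tends to zero for small $\kappa$ and $r$, but never geometrically.

### C. The coupling threshold

For $c>0$, let $\mathcal A_c$ be the family of all interconnections with $\sum_j|A_{ij}|\le c$ and $\sum_j|A_{ji}|\le c$ for every $i$. These bounds imply $|A|\le c$.

**Corollary 2.** *Let the model be linear or regular, and let $T>0$. If $c\sigma<1$, then $\mathcal A_c$ satisfies (R), and Theorem 1 applies. If $c\sigma\ge1$, then $\mathcal A_c$ contains arbitrarily large paths or rings with $e_q\ge\bar e$ for all $q\le M/7$, where $\bar e>0$ is independent of $M$.*

*Proof.* Let $c\sigma<1$, and let $\Psi_0$ attain (6). Given $\nu$, put

$$\omega=(I+AY_0\Psi_0)^{-1}AY_0W_0^\dagger\nu,\qquad u=W_0^\dagger\nu-\Psi_0\omega .$$

Then $\omega=AY_0u$ and $\Gamma(A)u=\nu$. This is a uniformly bounded right inverse, so (R) holds.

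If $\sigma=\infty$, apply Lemma 3 to a single agent with $A'=0$ and $\kappa=c$.

Finally, let $1/c\le\sigma<\infty$. The admissible matrices $Y_0\Psi_0$ differ from $Y_0W_0^\dagger X_0$ by arbitrary matrices with columns in $Y_0\ker W_0$. Hence $\sigma=|PY_0W_0^\dagger X_0|$, where $P$ projects orthogonally onto $(Y_0\ker W_0)^\perp$. Let $\hat y,\hat w$ be left and right unit singular vectors for $\sigma$, and put

$$a=Y_0^\top\hat y,\qquad b=W_0^\dagger X_0\hat w/\sigma .$$

Then $a^\top b=1$, and $a^\top$ lies in the row space of $W_0$. The ring whose only nonzero block is $A_1=-\hat w\hat y^\top/\sigma$ belongs to $\mathcal A_c$. Its symbol $W_0(I-e^{-\mathrm i\theta}ba^\top)$ loses row rank exactly at $\theta=0$. Theorem 2 ii) applies. ∎

### D. Non-convex problems far from equilibrium

In this subsection the agents may have different models, with a common $\delta$.

**Assumption 1.** After an invertible feedback as in Section III-C, each agent has the form (7) with $p=(v_i,\omega_i)$ and $o=(u_i,\eta_i)$, and it satisfies the bounds of Lemma 1. In addition:

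- The feedthrough from $\omega_i$ to $\eta_i$ has norm at most $\bar\sigma$ at every state, and $A\in\mathcal A_c$ with $c\bar\sigma<1$.
- The constraint is equivalent to $v_i\in\mathbb V_i$, a nonempty closed convex subset of the $L^2$ ball of radius $L$.
- The costs $l_i,V_i$ are nonnegative and twice continuously differentiable. Their Hessians, their values and gradients at the initial point, and $\|\bar u_i\|$ are bounded by $L$.

Every $v\in\mathbb V:=\prod_i\mathbb V_i$ then defines a feasible trajectory of the coupled network. Let $\Phi(v)$ be its cost, and let $N_{\mathbb V}$ denote the normal cone. Let $s(v)$ be the fixed point $s=(\omega,\pi)$ of Steps 2 and 3 of Algorithm 2 for frozen $v$. Appendix C shows that these objects are well defined.

**Theorem 3.** *Let Assumption 1 hold, let $T>0$, and let $\|\omega_i^0\|,\|\pi_i^0\|\le L'$. There are $\rho_0$ and $C$, depending only on $L,L',c,\bar\sigma,T$, such that for $\rho\ge\rho_0$ the local problems have unique solutions and the following holds.*

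*i) The stationarity residuals satisfy*

$$\frac1M\sum_{q\ge1}\operatorname{dist}\big(0,\nabla\Phi(v^q)+N_{\mathbb V}(v^q)\big)^2\le C\rho .$$

*ii) Let $v^\star\in\mathbb V$ and $m,R>0$ satisfy $\langle\nabla\Phi(v),v-v^\star\rangle\ge m\|v-v^\star\|^2$ for all $v\in\mathbb V$ with $\|v-v^\star\|\le R$. Let $\rho_0$ also depend on $m$. If $E:=\|v^0-v^\star\|+\|s^0-s(v^\star)\|\le R/C$, then*

$$\|v^q-v^\star\|\le C(1+m/\rho)^{-q/2}E .$$

*For a feasible problem with a linear model, $A\in\mathcal A_c$, $c\sigma<1$ and costs as in Theorem 1 i), statement ii) holds at the minimizer with $R=\infty$. In this case $m$ is independent of $M$, and neither $\mathbb V_i$ nor the initial guess needs a bound.*

*Proof.* See Appendix C.

For linear agents, proximal SBDP is therefore scalable on $\mathcal A_c$ whenever any algorithm is.

## V. Examples

### A. Vehicle platoons

Let $\ddot y_i=u_i$, in deviation coordinates, and constrain $z_i=y_i+t_h\dot y_i-w_i$. Here $\delta=2$ and $Y_0=1$.

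For a time headway $t_h>0$, we have $W_0=t_h$ and $X_0=0$. Thus $\sigma=0$, and every family is scalable on every horizon.

For constant spacing, $t_h=0$, we have $W_0=1$, $X_0=-1$ and $\sigma=1$. The ring $w_i=ay_{i-1}$ has the symbol $1-ae^{-\mathrm i\theta}$, so it is scalable exactly when $|a|\ne1$. Pure distance constraints correspond to $a=1$. They need a number of rounds proportional to $M$ in the worst case, however short the horizon.

### B. Coupled inverted pendulums

In the cart chain of [1], let $y_i=z_i$ be the cart position and $w_i$ the spring force. Position and velocity limits are constraints on $z_i$. The model is regular with $\delta=2$ and $\mathsf X=0$, so (R) holds for every spring stiffness.

If force limits are added, $z_i$ also contains $u_i$. The matrix in (3) then has rank two, while each agent has one input. Hence $\sigma=\infty$, and (R) fails for every family. The same happens whenever $z_i$ contains the whole input and $P_{zw}\ne0$.

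### C. A scalable network on which plain SBDP diverges

Let each agent have two inputs and the dynamics

$$\dot y=u^a,\qquad \dot z=\zeta+w,\qquad \dot\zeta=u^b .$$

Here $\delta=1$, $W_0=[0\ \ 1]$, $X_0=1$ and $Y_0=[1\ \ 0]$, so $\sigma=0$.

Take two agents at rest, with $w_1=0$ and $w_2=cy_1$. They minimize input energy subject to $z_2(T)\ge1$. Since $z_2(T)=\int_0^T(T-t)(u_2^b+\omega_2)\,dt$, both local problems can be solved explicitly. For $\rho=0$, the quantity $\beta^q:=\int_0^T(T-t)\omega_2^q\,dt$ obeys

$$\beta^{q+2}=c^2\max\{0,1-\beta^q\}.$$

For $c>1$, its fixed point is repelling for every $T$. Shortening the horizon, as proposed in [1], does not help here. By Theorem 3, Algorithm 2 with sufficiently large $\rho$ converges linearly for all $c$ and $T$.

## VI. Conclusion

For linear agents, and for regular nonlinear agents near an equilibrium, robust scalability under hard constraints is equivalent to the uniform full row rank of $W_0+X_0AY_0$. The horizon affects the constants but not the criterion. On networks of bounded coupling strength, the criterion becomes $c\sigma<1$, and for linear agents a proximal form of SBDP covers this whole range.

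The lower bounds concern worst-case relative errors and use long chains of simultaneously active constraints. They do not exclude fast convergence when such chains are rare. The constants in the upper bounds may grow rapidly with the horizon. Unperturbed rings whose symbol is rank deficient at every frequency remain unclassified.

## Appendix

### A. Proof of Theorem 1

*Uniform surjectivity.* By (4), $G$ is a proper transfer matrix with

$$G(\infty)=\begin{bmatrix}W_0&X_0\\-AY_0&I\end{bmatrix}.$$

The equation $G(\infty)(u,\omega)=(a,b)$ is solved by $u=\Gamma(A)^\dagger(a-X_0b)$ and $\omega=b+AY_0u$. By (R), this defines a uniformly bounded right inverse $R_0$.

Now $GR_0=I+\mathcal T$, where $\mathcal T$ is a causal convolution whose kernel is bounded on $[0,T]$ independently of $M$. Hence $\|\mathcal T^n\|\le(CT)^n/n!$, and $I+\mathcal T$ has a uniformly bounded inverse. Therefore $GG^*\succeq\underline s^2I$ and $\|G\|\le\bar s$ with uniform constants $\underline s,\bar s>0$.

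The same Neumann series shows that the linear part of $(u,\omega)\mapsto(u,\omega-A\eta)$ has a uniformly bounded inverse. For linear agents, $F$ is thus $m$-strongly convex with an $L_F$-Lipschitz gradient, again uniformly. Choose $\alpha=1/L_F$ and $\tau=1/\bar s^2$. Then $Q:=I-\tau GG^*$ satisfies $0\preceq Q\preceq(1-\tau\underline s^2)I$.

*Contraction.* Let $\Delta$ denote the difference between two runs of one iteration. Since $I-\operatorname{proj}_K$ is firmly nonexpansive,

$$\|\Delta\lambda^+\|^2\le\langle\Delta\lambda^+,G\Delta\tilde p+Q\Delta\lambda+\Delta N\rangle .$$

Expand $\|\Delta\tilde p-\tau G^*\Delta\lambda^+\|^2$, insert this inequality, and use $2\langle a,Qb\rangle-\langle a,Qa\rangle\le\langle b,Qb\rangle$. The result is

$$
\|\Delta p^+\|^2+\tau\|\Delta\lambda^+\|^2\le\|\Delta\tilde p\|^2+\tau\langle\Delta\lambda,Q\Delta\lambda\rangle+2\tau\langle\Delta\lambda^+,\Delta N\rangle. \tag{8}
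$$

A fixed point satisfies

$$
\alpha\nabla F(p^\star)+\tau\,\partial\mathcal G(p^\star)^*\lambda^\star=0,\qquad \mathcal G(p^\star)\in K,\qquad\lambda^\star\in N_K(\mathcal G(p^\star)). \tag{9}
$$

*Statement i).* Here $\Delta N=0$ and $\|\Delta\tilde p\|\le(1-\alpha m)\|\Delta p\|$. By (8), the iteration is a uniform contraction. By (9) and convexity, its fixed point is the minimizer. The bounds above give

$$\|p^\star\|\le C(\|u^\star\|+|x_0|),\qquad \|\lambda^\star\|\le C\|\nabla F(p^\star)\|\le C(\|u^\star\|+\|\bar u\|+|x_0|).$$

Since the iteration starts at zero, i) follows.

*Statement ii).* Use the step sizes of the linearized test problem. Apply Lemma 1 to each agent near the origin, with outputs $(\nu_i,\eta_i)$. It shows that $\partial N$ is Lipschitz on a ball around zero, with radius and constant independent of $M$. Also $N(0)=0$ and $\partial N(0)=0$.

On a ball of small radius $R$ in $(p,\lambda)$, the following three maps are therefore $CR$-Lipschitz: $N(p)$, $\partial N(p)^*\lambda$, and the difference between $\nabla F$ and its counterpart for the linearized problem. For a sufficiently small uniform $R$, inequality (8) still gives a uniform contraction. Since $0\in K$, the first iterate has norm at most $C\|\bar u\|$. For small $r$, the ball is invariant and contains a fixed point of norm at most $C\|\bar u\|$.

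For small $R$, the function $\alpha F+\tau\langle\lambda^\star,\mathcal G\rangle$ is strongly convex on the ball. By (9), it is stationary at $p^\star$, and $\langle\lambda^\star,\mathcal G(p)-\mathcal G(p^\star)\rangle\le0$ for feasible $p$. So $p^\star$ is the unique minimizer in the ball.

Finally, any input that costs no more than $u=0$ has $\|u\|\le2r$. Gronwall's inequality for the stacked state, together with (5), gives $\|\omega\|\le C\|u\|$. For small $r$, every such input lies in the ball, so the minimizer is global. ∎

### B. Proof of Theorem 2

*Statement i).* For small $t>0$, choose $A\in\mathcal A$ and a unit vector $\lambda$ with $|\Gamma(A)^\top\lambda|\le t$. With $\pi:=A^\top X_0^\top\lambda$, this reads $|W_0^\top\lambda+Y_0^\top\pi|\le t$.

Project each pair $(\lambda_j,\pi_j)$ onto the kernel of the fixed matrix $[W_0^\top\ Y_0^\top]$. The resulting $(\lambda',\pi')$ lies within $Ct$ of $(\lambda,\pi)$. With $g':=X_0^\top\lambda'$, we obtain $|\pi'-A^\top g'|\le Ct$. Since $[W_0\ X_0]$ has full row rank,

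$$1-Ct\le|\lambda'|\le C\big(|W_0^\top\lambda'|+|g'|\big)\le C\big(|\pi'|+|g'|\big)\le C\big(|g'|+t\big).$$

Thus $|g'|\ge1/C$ for small $t$. Define

$$A':=A+\frac{g'(\pi'-A^\top g')^\top}{|g'|^2}.$$

Then $A'^\top g'=\pi'$, so $\Gamma(A')^\top\lambda'=0$. Moreover, $|A'-A|\le Ct\le\kappa/2$ for small $t$. Lemma 3, with link strength $\kappa/2$, gives a network in $\mathcal A^\kappa$ with $e_q\ge1/3$.

*Statement ii).* Pin the agents $d+1,\dots,M-d$. Their rows of $\Gamma(A)$ do not wrap around the ring. These rows are linearly independent, since a dependence would give a nonzero trigonometric polynomial annihilated by $\hat\Gamma(\theta)^*$ for all $\theta$. Let $\Pi_0$ project orthogonally onto their kernel.

In the linearized network, the map $H$ from $u$ to the pinned $\nu_j$ is a proper transfer matrix whose value at infinity consists of these rows. It is therefore surjective, and $\Pi=I-H^*(HH^*)^{-1}H$ differs from $\Pi_0$ by a compact operator. Testing with weakly null signals gives

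$$\|1_I\Pi1_{I'}\|\ge|1_I\Pi_01_{I'}| .$$

It remains to bound the right side from below. Complex vectors may be used for this.

Let the rank drop at $\theta_0$. By Rellich's theorem [18, Ch. II, §6], a Hermitian matrix that is analytic in a real parameter has analytic eigenvalues and orthonormal eigenvectors. So $\hat\Gamma\hat\Gamma^*$ has an analytic unit eigenvector $\lambda(\theta)$ whose eigenvalue vanishes at $\theta_0$, but not identically. Write

$$\hat\Gamma(\theta)^*\lambda(\theta)=(\theta-\theta_0)^kb(\theta),\qquad k\ge1,\quad b(\theta_0)\neq0 .$$

Then $\hat\Gamma b=(\theta-\theta_0)^k|b|^2\lambda$, and hence $\hat\Gamma(\theta_0)b(\theta_0)=0$. Replace $\lambda$ by a trigonometric polynomial $\tilde\lambda$ with the same Taylor coefficients at $\theta_0$ up to order $k$. This gives

$$
\hat\Gamma(\theta)^*\tilde\lambda(\theta)=\big(e^{\mathrm i(\theta-\theta_0)}-1\big)^k\,\tilde b(\theta), \tag{10}
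$$

where $\tilde b$ is a trigonometric polynomial and $b_0:=\tilde b(\theta_0)$ is a nonzero multiple of $b(\theta_0)$. The wave $u^\circ_j:=e^{\mathrm i\theta_0j}b_0$, $1\le j\le M$, is fixed by $\Pi_0$.

Choose a smooth function $\varphi$, supported in $(\frac15,\frac45)$, with $\varphi(x)=x^{k-1}$ on $[\frac25,\frac35]$. Apply the convolution operators in (10) to the sequence $M^k\varphi(j/M)e^{\mathrm i\theta_0j}$. For large $M$, the left side yields a combination of pinned rows. On the right, the first factor takes $k$ differences of the envelope, so the result has entries

$$\varphi^{(k)}(j/M)\,u_j^\circ+O(1/M).$$

The leading term splits as $u'+u''$, supported on

$$I=\{j:\ j/M\in[\tfrac15,\tfrac25]\},\qquad I'=\{j:\ j/M\in[\tfrac35,\tfrac45]\}.$$

Consequently $\Pi_0u''=-\Pi_0u'+O(M^{-1/2})$. Since $\int_{1/5}^{2/5}\varphi^{(k)}=(k-1)!$,

$$|\Pi_0u'|\ge\frac{|\langle u^\circ,u'\rangle|}{|u^\circ|}=\big((k-1)!+o(1)\big)|b_0|\sqrt M .$$

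Thus $|\langle u',\Pi_0u''\rangle|=|\Pi_0u'|^2+O(1)\ge M/C$, while $|u'|\,|u''|\le CM$. So $|1_I\Pi_01_{I'}|$ is bounded below for large $M$. The two sets have distance at least $M/(5d)$, and Lemma 2 applies. ∎

### C. Proof of Theorem 3

*Invariant bounds.* For $v\in\mathbb V$, let $S_v$ be the map $(\omega,\pi)\mapsto(\omega^+,\pi^+)$ defined by Steps 2 and 3. Put $\vartheta:=(1+c\bar\sigma)/2<1$. Assumption 1 gives

$$|\eta_i|\le\bar\sigma|\omega_i|+L\big(1+|v_i|+|\xi_i-\xi_{i,0}|\big),\qquad|\xi_i(t)-\xi_{i,0}|\le Le^{LT}\int_0^t\big(1+|v_i|+|\omega_i|\big).$$

For a sufficiently large $\gamma_0$, it follows that

$$\max_i\|\omega_i^+\|_{\gamma_0}\le\vartheta\max_i\|\omega_i\|_{\gamma_0}+C .$$

So a product of balls of uniform radius contains $\omega^0$, contains every solution of $\omega=A\eta(v,\omega)$, and is invariant.

On these balls, Lemma 1 provides a $\gamma$ for which $c\,\partial_{\omega_i}\eta_i$ has norm at most $\vartheta$ with respect to $\|\cdot\|_\gamma$. By duality,

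$$\max_i\|\pi_i^+\|_{-\gamma}\le\vartheta\max_i\|\pi_i\|_{-\gamma}+C .$$

Hence the $\pi_i$ also stay in uniform balls. There, all $\nabla\mathcal L_i$ are uniformly Lipschitz, so the local problems are strongly convex for large $\rho$.

*Tracking.* On the invariant set, the stacked signals satisfy

$$\|\Delta\omega^+\|_\gamma\le\vartheta\|\Delta\omega\|_\gamma+C\|\Delta v\|,\qquad\|\Delta\pi^+\|_{-\gamma}\le\vartheta\|\Delta\pi\|_{-\gamma}+C_1\|\Delta\omega\|_\gamma+C\|\Delta v\| .$$

Thus $S_v$ contracts with factor $\chi:=(1+\vartheta)/2$ in the norm

$$\|s\|_\circ:=\|\omega\|_\gamma+\frac{1-\vartheta}{2C_1}\|\pi\|_{-\gamma}.$$

Its fixed point $s(v)$ is Lipschitz in $v$, with a uniform constant $C_2$. The first component of $s(v)$ is the coupling signal of the true network.

Differentiating $\omega=A\eta(v,\omega)$ and using $\pi=A^\top\nabla_\omega\mathcal L$, where $\mathcal L=\sum_i\mathcal L_i$, gives

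$$\nabla\Phi(v)=\nabla_v\mathcal L(v,s(v)).$$

In particular, $\nabla\Phi$ is uniformly Lipschitz on $\mathbb V$.

Put $b_q:=\|v^q-v^{q-1}\|$ and $D_q:=\|s^{q-1}-s(v^q)\|_\circ$, with $D_0:=\|s^0-s(v^0)\|_\circ/\chi$. Since $s^q=S_{v^q}(s^{q-1})$, we have $D_q\le\chi D_{q-1}+C_2b_q$. For $d_q:=(1-\chi)D_q^2/C_2^2$, convexity of the square gives

$$
d_q\le\chi d_{q-1}+b_q^2. \tag{11}
$$

The optimality conditions of the local problems read

$$
\epsilon^q-\rho(v^q-v^{q-1})\in\nabla\Phi(v^q)+N_{\mathbb V}(v^q),\qquad\|\epsilon^q\|^2\le Cd_q, \tag{12}
$$

where $\epsilon^q:=\nabla\Phi(v^q)-\nabla_v\mathcal L(v^q,s^{q-1})$.

*Statement i).* Test (12) with $v^{q-1}-v^q$ and use the Lipschitz continuity of $\nabla\Phi$:

$$\Phi(v^q)+\rho b_q^2\le\Phi(v^{q-1})+C(b_q^2+d_q).$$

By (11), every partial sum satisfies $\sum d_q\le(d_0+\sum b_q^2)/(1-\chi)$. Also $\Phi\ge0$ and $\Phi(v^0)+d_0\le CM$. For large $\rho$, summation therefore yields $\rho\sum b_q^2\le CM$ and $\sum d_q\le CM$. By (12), the squared residual is at most $2\rho^2b_q^2+Cd_q$. This proves i).

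*Statement ii).* Put $a_q:=\|v^q-v^\star\|$ and $E_q:=a_q^2+\chi d_q$, so that $E_0\le CE^2$. Test (12) with $v^\star-v^q$. Using $2\|\epsilon^q\|a_q\le ma_q^2+Cd_q/m$ and (11), we obtain

$$
\Big(1-\frac m\rho\Big)a_q^2+\Big(1-\frac C{m\rho}\Big)d_q+\frac2\rho\langle\nabla\Phi(v^q),v^q-v^\star\rangle\le E_{q-1}. \tag{13}
$$

Letting $v\to v^\star$ along segments in the hypothesis shows that $v^\star$ is stationary. So the inner product in (13) is always at least $-Ca_q^2$, and for large $\rho$ we get $a_q^2\le2E_{q-1}$.

If $E_{q-1}\le R^2/2$, the hypothesis therefore applies to $v^q$. Choose $\rho$ so large that also $1-C/(m\rho)\ge\chi(1+m/\rho)$. Then (13) gives

$$(1+m/\rho)E_q\le E_{q-1},$$

and ii) follows by induction.

*Linear agents.* Here $\eta_i$ is affine and $\nabla\mathcal L_i$ is globally Lipschitz, so the tracking estimates hold without invariant balls. The network input $u(v)$ is affine, and $\Phi-\frac12\|u(v)\|^2$ is convex. Finally, $v=u+\Psi\omega$ and $\|\Delta\omega\|\le C\|\Delta u\|$, by the Neumann series of Appendix A. Hence $\Phi$ is uniformly strongly convex, and the hypothesis of ii) holds with $R=\infty$. ∎
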